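\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Km}{K_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{SUBSEL: estimating and selecting the subspace clustering model at any noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

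\begin{document}
\maketitle

\begin{abstract}
The SUBSEL procedure is proposed for an $n\times p$ data matrix whose columns are deterministic vectors from a union of $K$ low dimensional subspaces, observed with Gaussian noise of unknown and unequal variances. Nothing is assumed about the angles between the subspaces, the sizes of the clusters, or the distribution and magnitude of the loadings. For bounded $K$ we prove that the minimax mean squared distance between the noiseless variables and an estimated union of subspaces is of order $n/p+\sqrt{n/p}+p^{-1/(2K)}$, in units of a known bound on the noise variances. The same quantity is the separation needed to select the model. In particular, the number of clusters and all their dimensions can be selected consistently at every fixed noise level, even when the variables cannot be classified. For large $K$ the rate is $\ln^2K/\ln p$, up to a factor $(\ln\ln p)^2$. Hence the number of variables needed for a fixed accuracy is quasi-polynomial in $K$, and consistent estimation breaks down at $\ln K=(\ln p)^{1/2+o(1)}$.
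\end{abstract}

\section{Introduction}

Data sets with tens of thousands of variables are now common, and their analysis often starts with a search for a few hidden factors. Principal Components Analysis (PCA) carries out this search under the model
\begin{equation}\label{model}
X=M+E,
\end{equation}
where $M$ is a deterministic $n\times p$ matrix of low rank and $E$ is Gaussian noise.

Subspace clustering refines this model by placing the columns of $M$ in a union of $K$ subspaces of small dimensions. Sobczyk et al.\ \cite{varclust} use this fixed effects model to cluster variables. Their clusters may share factors and have their own noise variances, and their VARCLUST procedure treats the number of clusters and the cluster dimensions as a model to be selected. They prove that the PESEL criterion \cite{pesel} finds the dimension of one given cluster. For the complete model the evidence comes from simulations, in which large numbers of clusters are underestimated. A basic question remains. Can the subspaces, their number and their dimensions be learned when noise dominates, and how many variables does this take?

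Fitting the partition together with the subspaces does not answer the question. The noise in a single variable never averages out, and estimators based on hard assignments are in general asymptotically biased \cite{bryant}. Guarantees for sparse subspace clustering \cite{sec} and for $K$-subspaces \cite{lwb} concern signals strong enough to classify the variables. Mixtures of probabilistic PCA \cite{mppca} avoid hard assignments, but assume Gaussian loadings.

The closest work on fixed effects is that of Gonz\'alez-Sanz, Mordant, Samperio and Sen \cite{gmss}. They debias the vanishing polynomials used in generalized PCA \cite{gpca}, and recover a fixed algebraic set in a fixed dimension when the noise covariance is known. Chakraborty and Nguyen \cite{cn} prove identifiability for mixtures of noisy measures on affine subspaces. Uniform rates are known when the subspaces are replaced by points, that is, for Gaussian location mixtures \cite{hk,wy}. There Doss, Wu, Yang and Zhou \cite{dwyz} obtain the Wasserstein rate $(n/p)^{1/4}+p^{-1/(4K-2)}$, in our notation, for fixed $K$, bounded centers and known variance. Gassiat and Naulet \cite{gn} estimate the number of separated components. For growing $K$, Regev and Vijayaraghavan \cite{rv} show that polynomially many observations do not suffice below separation $\sqrt{\ln K}$. The Fourier method of \cite{qiao} handles smaller separations, at a cost exponential in the dimension.

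In this paper we answer the question without conditions on separation or loadings. The model is described in Section~\ref{sec:model} and the SUBSEL (SUBspace SELection) procedure in Section~\ref{sec:method}. Its criteria estimate, without bias, how far the \emph{noiseless} variables are from a candidate union of subspaces. In Section~\ref{sec:theory} we obtain the rate for bounded $K$ (Theorem~\ref{thm:few}) and deduce that the whole model is selected consistently (Corollaries~\ref{cor:sel} and~\ref{cor:cons}). The exponent $1/(2K)$ in this rate suggests that $p$ must be exponential in $K$. We prove that $p=K^{O(\ln K)}$ is enough for any fixed accuracy (Theorem~\ref{thm:many}). Theorem~\ref{thm:lower} shows that the first rate is optimal, and that the second is optimal up to a factor $(\ln\ln p)^2$. The proofs are in the Appendix.

\section{Subspace clustering model}\label{sec:model}

\subsection{A union of low rank clusters}

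Let $x_j$, $m_j$ and $e_j$ be the columns of the matrices in \eqref{model}. Fix a maximal number of clusters $\Km\ge2$ and a maximal dimension $d$, and put $r=\Km d$.

A \emph{type} is a vector $k=(k_1,\dots,k_K)$ with $K\le\Km$ and $d\ge k_1\ge\dots\ge k_K\ge1$. An \emph{arrangement} of type $k$ is a list $\cA$ of linear subspaces $S_1,\dots,S_K$ with $\dim S_i\le k_i$. We also write $\cA$ for their union. The loss of an arrangement and the distance from $M$ to a type are
\[
\ell(\cA)=\frac1p\sum_{j=1}^p\dist(m_j,\cA)^2,\qquad
\Delta(k)=\min_{\cA\text{ of type }k}\ell(\cA).
\]
The minimum is attained by compactness.

\begin{assumption}\label{as}
The data follow \eqref{model}, where
\begin{itemize}
\item $M$ is deterministic and $\Delta(k)=0$ for some type $k$;
\item the $e_j\sim N(0,\sigma_j^2I_n)$ are independent, the $\sigma_j$ are unknown, and a bound $\sigma\ge\max_j\sigma_j$ is known;
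\item $n\ge 8r$.
\end{itemize}
\end{assumption}

The cluster means in \cite{varclust} can be counted as one more factor. The last condition is needed only because the variances are unknown. If they are known, one can append rows of simulated noise and project the result back onto $\R^n$, which does not increase the loss.

\subsection{Estimation and selection of the model}

To \emph{estimate} the model is to find an arrangement of a given correct type with small loss. To define \emph{selection}, fix a total order $\prec$ on types, with simpler types first. The true type $k^*$ is the first type with $\Delta(k^*)=0$. Any order is allowed, for example one that minimizes $\sum_ik_i$ as in \cite{varclust}. Another natural choice is the lexicographic order on types padded with zeros, which prefers two lines to the plane that they span.

\section{SUBSEL method}\label{sec:method}

We divide the data by $\sigma$, so that $\sigma=1$ in this section and in the Appendix. We write $P_U$ for the orthogonal projection onto $U$, and $\alpha\in(0,1)$ for the allowed probability of error.

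\subsection{Reducing the dimension with PCA}

Assign each variable independently and uniformly to one of $2r$ folds $J_1,\dots,J_{2r}$. Let $U_b$ be the span of the first $8r$ left singular vectors of the matrix of variables outside $J_b$. Choose $\hat b$ maximizing $\|P_{U_b}X\|_F$, and put
\[
U=U_{\hat b},\qquad J=J_{\hat b},\qquad y_j=P_Ux_j,\qquad w_j=P_Um_j .
\]
Projection after sample splitting is standard for mixtures \cite{dwyz,gn}. We use $2r$ folds because, with unbounded loadings, a single variable may carry a whole factor.

We consider only arrangements $\cA\subset U$ that have no gross errors, in the sense that
\begin{equation}\label{gross}
\sum_{j=1}^p\big(\dist(y_j,\cA)-\tau\big)_+^2\le\frac{2400\,rn}{\alpha},\qquad\text{where }\tau^2=64r\ln(e+p/n).
\end{equation}

\subsection{Removing the noise with unused coordinates}

A \emph{frame} consists of an orthogonal decomposition $U=W\oplus W_1\oplus W_2\oplus W_3$ into spaces of dimension $2r$, and of linear maps $O_l:U\to W$, $l=1,2,3$, such that $O_l$ is isometric on $W_l$ and vanishes on its orthogonal complement. For $y\in U$ put
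\[
Y=P_Wy+O_1y,\qquad Z=P_Wy-O_1y+\mathrm{i}\,(O_2y+O_3y).
\]
Suppose that $y\sim N(w,s^2I_U)$ with $w\in W$. Then $Y-w$, $\re Z-w$ and $\im Z$ are independent $N(0,2s^2I_W)$ vectors. The law of $Z-w$ is therefore invariant under multiplication by $e^{\mathrm{i}\theta}$, and the mean value property gives
\begin{equation}\label{unbiased}
\E\, F(Z)=F(w)
\end{equation}
for every entire function $F$ with $\E|F(Z)|<\infty$, whatever the value of $s$.

Cancelling noise by imaginary noise is due to Stefanski \cite{stef}, and splitting a Gaussian observation into two independent ones is known as data fission \cite{fission}. Here the extra noise is read from the variable itself, so its variance need not be known.

\subsection{The criterion for few clusters}

For $\cA=(S_1,\dots,S_K)$ and a frame with $W\supset\cA$, let
\[
F_\cA(z)=\prod_{i=1}^K\left(1-\exp\Big(-\frac{z^\top(P_W-P_{S_i})z}{16K}\Big)\right).
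\]
On $W$ this function vanishes exactly on $\cA$. Unlike a vanishing polynomial, it is bounded there. The first criterion is
\begin{equation}\label{crit1}
\sup_{\text{frames with }W\supset\cA}\ \sum_{j\in J}\re F_\cA(Z_j)\le \frac{C_1\sqrt p}{\alpha},
\end{equation}
where $C_1=C_1(\Km,d)$ is fixed in the proof of Theorem~\ref{thm:few}.

\subsection{The criterion for many clusters}\label{sec:many}

A product of $K$ factors is too flat when $K$ is large. We then compare $\cA$ with every rival arrangement $\cB$, and look for noiseless variables on the part of $\cB$ that is far from $\cA$. Put
\[
L=\ln\Km+d\ln\ln p,\qquad N=\Big\lfloor\frac{\ln p}{200}\Big\rfloor,\qquad R=16\sqrt N,\qquad \delta=\frac{80L}{\sqrt N}.
\]
With $T_N$ the Chebyshev polynomial, define
\[
g(s)=\sum_{t=0}^{2N}c_ts^t=\frac{T_N\big(1+(4\delta^2-s)/R^2\big)^2}{T_N\big(1+3\delta^2/R^2\big)^2}.
\]
On the ball of radius $R$, the function $v\mapsto g(|v|^2)$ is a peak of width $\delta$. See \cite{unseen} for a related use of these polynomials.

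The variance of the direct unbiased estimator of $|v|^{2t}$ grows like the $t$-th power of $\dim W$. We avoid this as follows. Fix a frame with $W\supset\cA\cup\cB$. Let $\cV$ be the family of sums $S+S'$, where $S$ is a subspace of the list $\cB$ and $S'$ a subspace of either list, and let $\cC$ be the union of these sums. Thus $w-a\in\cC$ whenever $w\in\cA\cup\cB$ and $a\in\cB$. Let $\Pi_t$ be the orthogonal projection of $W^{\otimes t}$ onto the span of $\{v^{\otimes t}:v\in\cC\}$, and put
\[
G(z)=\sum_{t=0}^{2N}c_t\,(z^{\otimes t})^\top\,\Pi_t\,z^{\otimes t}.
\]
Then $G(v)=g(|v|^2)$ on $\cC$, and each $\Pi_t$ has small rank. Spans of tensor powers are used for other purposes in \cite{gpca,dk}.

Let $\chi(v)=\mathbf 1\{\max_{V\in\cV}|P_Vv|\le R/2\}$, and let $[x]$ be the point of $[-p^{1/4},p^{1/4}]$ nearest to $x$. Define
\begin{equation}\label{Psi}
\Psi(y)=\sum_{S}\frac1{\omega_S}\int_{\{a\in S:\ \dist(a,\cA)\ge2\delta\}}\chi(Y-a)\,\big[\re G(Z-a)\big]\,da .
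\end{equation}
The sum is over the nonzero subspaces in the list $\cB$, and $\omega_S$ is the volume of a ball of radius $\delta$ in $S$. The second criterion is
\begin{equation}\label{crit2}
\sup_{\cB\subset U}\ \sup_{\text{frames with }W\supset\cA\cup\cB}\ \sum_{j\in J}\Psi(y_j)\le13\,p\,e^{-8L}.
\end{equation}

\subsection{SUBSEL algorithm}

\paragraph{First step.} Compute $U$ and $J$, and choose one of the criteria \eqref{crit1} and \eqref{crit2}.

\paragraph{Second step.} \emph{Accept} every arrangement $\cA\subset U$ that satisfies \eqref{gross} and the chosen criterion.

\paragraph{Output.} If the type is given, return an accepted arrangement of that type. Otherwise return the first type $\hat k$ that has an accepted arrangement, together with such an arrangement. If none exists, the output is arbitrary.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{A bounded number of clusters}

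For $K\ge2$ let
\[
\rho_K=\frac np+\sqrt{\frac np}+p^{-1/(2K)} .
\]

\begin{theorem}[Rate of SUBSEL]\label{thm:few}
Suppose that Assumption~\ref{as} holds and that criterion \eqref{crit1} is used. There is $C=C(\Km,d)$ such that, with probability at least $1-\alpha$,
\begin{enumerate}
\item[(a)] every type $k$ with $\Delta(k)=0$ has an accepted arrangement;
\item[(b)] for $2\le K\le\Km$, every accepted arrangement of at most $K$ subspaces satisfies
\[
\ell(\cA)\le C\alpha^{-1}\sigma^2\rho_K .
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Scheme of the proof.} The projection onto $U$ costs $n/p+\sqrt{n/p}$. The projected columns $w_j$ still lie exactly on an arrangement of the true type. By \eqref{unbiased}, criterion \eqref{crit1} estimates $\sum_{j\in J}F_\cA(w_j)$, and we show that the error is $O(\sqrt p)$ however large the $w_j$ are. Finally, $F_\cA(w)$ is at least a constant multiple of $\min(\dist(w,\cA),1)^{2K}$. The details are in Sections~\ref{app:red} and~\ref{app:few}.

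\begin{corollary}\label{cor:sel}
With probability at least $1-\alpha$ we have $\hat k\preceq k^*$. On the same event $\hat k=k^*$, provided that every type $k\prec k^*$ satisfies $\Delta(k)>C\alpha^{-1}\sigma^2\rho_{\max(K,2)}$, where $K$ is the length of $k$.
\end{corollary}

This follows at once from (a) and (b). The next statement extends consistency from the dimension of one cluster to the complete model.

\begin{corollary}[Consistency of SUBSEL]\label{cor:cons}
Fix $\Km$, $d$ and subspaces $S_1,\dots,S_K$ of $\R^{r_0}$, none contained in another, whose dimensions form a type $k^0$. Let $z_1,z_2,\dots$ be deterministic points of their union. Suppose that their empirical law converges weakly to a measure whose support has nonempty relative interior in each $S_i$. Let $m_j=F_pz_j$, where $F_p$ is an $n\times r_0$ matrix of rank $r_0$ with smallest singular value $\gamma_p$, and let Assumption~\ref{as} hold. If $\alpha_p\to0$ and $\sigma^2\rho_{\Km}=o(\alpha_p\gamma_p^2)$, then SUBSEL with the lexicographic order satisfies $\PP(\hat k=k^0)\to1$ as $p\to\infty$.
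\end{corollary}

\begin{proof}
Let $\mu$ be the limit measure. If an arrangement of type $k$ contains the support of $\mu$, then each $S_i$ lies in one of its subspaces. This forces $k\succeq k^0$. Indeed, enlarge these subspaces to their allowed dimensions and consider the largest dimension in the two lists. Either the arrangement has more subspaces of this dimension, and $k\succ k^0$, or these subspaces are exactly the $S_i$ of this dimension. In the second case they contain no other $S_i$, so we delete them from both lists and repeat.

By compactness, for $k\prec k^0$ the integral $\int\min(\dist(z,\cA),1)^2d\mu(z)$ is bounded away from zero over arrangements of type $k$. The integrands are uniformly bounded and Lipschitz, so the same holds for the empirical laws when $p$ is large. Since $\dist(F_pz,\cA)\ge\gamma_p\dist(z,F_p^+\cA)$, we get $\Delta(k)\ge c\gamma_p^2$. Corollary~\ref{cor:sel} applies.
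\end{proof}

In the usual scaling of factor models, $\gamma_p^2$ is of order $n$. With $\alpha_p=1/\ln p$ the condition then holds at every fixed noise level and for every sequence $n=n(p)\ge8r$.

\subsection{A growing number of clusters}

\begin{theorem}[Many clusters]\label{thm:many}
Let $\varepsilon>0$. Suppose that Assumption~\ref{as} holds, $n\le p^{1-\varepsilon}$, $L\le\sqrt{\ln p}$ and $p\ge p_0(\varepsilon)$. Use criterion \eqref{crit2} and $\alpha=1/\ln p$. With probability at least $1-\alpha$, every type with $\Delta(k)=0$ has an accepted arrangement, and every accepted arrangement satisfies
\[
\ell(\cA)\le C\sigma^2\,\frac{(\ln\Km+d\ln\ln p)^2}{\ln p},
\]
where $C$ is an absolute constant.
\end{theorem}

\noindent\emph{Scheme of the proof.} The mean of $\Psi(y)$ is negligible when $\E y\in\cA$. It is at least about $1/2$ when $\E y\in\cB$ is $3\delta$ away from $\cA$. Because $\Pi_t$ has small rank, the relevant second moments are at most $e^{O(N+L)}$, a small power of $p$. So \eqref{crit2} bounds the number of badly fitted variables. The details are in Section~\ref{app:many}.

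\medskip
Corollary~\ref{cor:sel} holds for this criterion too, with the bound of Theorem~\ref{thm:many} as the required separation.

\subsection{Optimality of SUBSEL}

The lower bounds hold already for lines. Let $1^K$ denote the type $(1,\dots,1)$ of length $K$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge2K$, and consider either of the following cases.
\begin{enumerate}
\item[(i)] $K\ge2$ is fixed, $K'=K+1$ and $\rho=c_K\,\rho_K$.
\item[(ii)] $3\ln p\le K\le p/\ln p$, $K'=4K$ and $\rho=c\,\dfrac{\ln^2K}{\ln p\,(\ln\ln p)^2}$.
\end{enumerate}
Here $c_K>0$ depends only on $K$ and $c>0$ is absolute. For all sufficiently large $p$ the following hold.
\begin{enumerate}
\item[(a)] For every estimator $\hat\cA$ of type $1^K$ there is $M$ with $\Delta(1^K)=0$ such that, when all $\sigma_j=\sigma$, we have $\PP(\ell(\hat\cA)\ge\sigma^2\rho)\ge1/2$.
\item[(b)] Let the noise variances be constant within clusters and at most $\sigma^2$. For every test of the hypothesis $\Delta(1^K)=0$ against the alternative $\{\Delta(1^{K'})=0,\ \Delta(1^K)\ge\sigma^2\rho\}$, the two maximal error probabilities add up to at least $1/2$.
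\end{enumerate}
\end{theorem}

Theorems~\ref{thm:many} and~\ref{thm:lower} determine how many clusters can be learned.

\begin{corollary}
Fix $d$ and $\varepsilon>0$, and let $8r\le n\le p^{1-\varepsilon}$ and $p\to\infty$. If $\ln\Km=o(\sqrt{\ln p})$, then SUBSEL achieves $\ell(\hat\cA)/\sigma^2\to0$ in probability, uniformly under Assumption~\ref{as}. If $\ln\Km\ge\sqrt{\ln p}\,\ln\ln p$, then no estimator does.
\end{corollary}

\begin{remark}
These results are statistical. The second step of SUBSEL is a nonconvex search in a space of dimension $8r$, and we do not claim an efficient algorithm for it. We do not estimate the partition, which cannot be recovered in this generality. The factor $(\ln\ln p)^2$ between the two bounds for large $K$ remains open.
\end{remark}

\section{Appendix. Proofs of the theorems}

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We use Warren's theorem in the following form \cite{warren,gj}: $m$ real polynomials of degree at most $D$ in $v$ variables have at most
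\begin{equation}\label{warren}
\big(8eD(1+m/v)\big)^v
\end{equation}
sign vectors in $\{-1,0,1\}^m$. Symmetrization and the maximal inequalities for Rademacher sums are as in \cite[Sections 2.2--2.3]{vw}.

If $\cA^*$ is an arrangement with $\ell(\cA^*)=0$, we call $\cA_0=P_U\cA^*$ a \emph{true arrangement}. It has the type of $\cA^*$ and contains every $w_j$. For a candidate $\cA\subset U$ we write $d_j=\dist(w_j,\cA)$.

\subsection{The reduction step}\label{app:red}

\begin{lemma}\label{lem:pca}
$\E\|(I-P_U)M\|_F^2\le Cr(n+\sqrt{np})$.
\end{lemma}

\begin{proof}
Fix a space $V_0$ of dimension $8r$ containing the columns of $M$. For a space $V$ of the same dimension put $\mathrm{res}(V)=\|(I-P_V)M\|_F^2$. With $s=\sum_j\sigma_j^2$,
\[
\|P_{V_0}X\|_F^2-\|P_VX\|_F^2=\mathrm{res}(V)+2\langle(I-P_V)M,E\rangle+\tr\big((P_{V_0}-P_V)(EE^\top-sI)\big).
\]
Let $Q$ project onto the row space of $M$, which has dimension at most $r$. The last two terms are together at most $\frac12\mathrm{res}(V)+\xi$ in absolute value, where
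\[
\xi=2\|EQ\|_F^2+16r\|EE^\top-sI\|.
\]
We have $\E\|EQ\|_F^2\le rn$. Bernstein's inequality on a $\frac14$-net of the sphere gives $\E\|EE^\top-sI\|\le C(n+\sqrt{np})$. Thus $\E\xi\le Cr(n+\sqrt{np})$, and
\begin{equation}\label{compare}
\|P_VX\|_F\ge\|P_{V'}X\|_F\quad\Longrightarrow\quad \mathrm{res}(V)\le3\,\mathrm{res}(V')+4\xi .
\end{equation}

Condition on the folds. Let $M_b$ and $M_{-b}$ hold the columns inside and outside $J_b$. The $2r$ numbers $\tr((MM^\top)^+M_bM_b^\top)$ add up to the rank of $M$, so one of them is at most $1/2$. For this $b$ we have $M_bM_b^\top\preceq\frac12MM^\top$, and hence $MM^\top\preceq2M_{-b}M_{-b}^\top$.

Apply \eqref{compare} to the columns outside $J_b$, with $V=U_b$ and $V'=V_0$. This gives $\mathrm{res}(U_b)\le8\xi_b$, where $\E\xi_b$ obeys the same bound as $\E\xi$. A second application, to all columns, gives $\mathrm{res}(U)\le24\xi_b+4\xi$.
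\end{proof}

\begin{lemma}\label{lem:tail}
$\E\sup_{\dim V=8r}\sum_j(|P_Ve_j|-\tau)_+^2\le400\,rn$.
\end{lemma}

\begin{proof}
Put $\tau_0^2=8\ln(e+p/n)$ and $h(v)=\sum_j(|\langle v,e_j\rangle|-\tau_0)_+^2$. Since $\tau^2=8r\tau_0^2$, the triangle inequality bounds the sum in the statement by $\sum_ih(v_i)$, where $(v_i)$ is an orthonormal basis of $V$.

The function $h$ is convex, and the unit ball lies in the convex hull of at most $5^n$ vectors of norm $2$. For each such vector a Gaussian integral gives
\[
\E e^{h(v)/16}\le\big(1+\sqrt2\,e^{-\tau_0^2/8}\big)^p\le e^{\sqrt2\,n}.
\]
Hence $\E\sup_{|v|\le1}h(v)\le16(\ln5+\sqrt2)n\le50n$.
\end{proof}

\begin{lemma}\label{lem:fold}
With probability at least $1-\alpha/6$, for all arrangements $\cA\subset U$ and all $s\ge0$,
\[
\#\{j\le p:d_j>s\}\le4r\,\#\{j\in J:d_j>s\}+C\alpha^{-1}r^2n\ln(e+p/n).
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the deterministic family of sets $\{j:\dist(P_Vm_j,\cA)>s\}$, where $\dim V=8r$, $\cA\subset V$ and $s\ge0$. Such a set is determined by the signs of the at most $p\Km$ numbers $|P_Vm_j|^2-|P_{S_i}m_j|^2-s^2$. These are quadratic polynomials in $9rn+1$ variables, namely $s$ and orthonormal bases padded with zeros. By \eqref{warren}, $\ln|\mathcal F|\le Crn\ln(e+p/n)$.

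For fixed $A\in\mathcal F$ and $b$, the Chernoff bound gives $\PP(|A\cap J_b|\le|A|/(4r))\le e^{-|A|/(16r)}$. Take the union bound over all $b$ and all $A$ with $|A|\ge16r\ln(12r|\mathcal F|/\alpha)$. Smaller sets are covered by the last term in the statement.
\end{proof}

\begin{proposition}\label{prop:red}
With probability at least $1-\alpha/2$, every true arrangement satisfies \eqref{gross}, and every $\cA\subset U$ that satisfies \eqref{gross} obeys, for all $s_0\ge0$,
\[
\ell(\cA)\le2s_0^2+\frac{8r}p\sum_{j\in J:\ d_j>s_0}\min(d_j,2\tau)^2+\frac{Cr^3}\alpha\Big(\frac np+\sqrt{\frac np}\Big).
\]
\end{proposition}

\begin{proof}
Apply Markov's inequality at level $\alpha/6$ in Lemmas~\ref{lem:pca} and~\ref{lem:tail}, and intersect with the event of Lemma~\ref{lem:fold}. A true arrangement satisfies \eqref{gross}, because $\dist(y_j,\cA_0)\le|P_Ue_j|$.

Let $\cA$ satisfy \eqref{gross}. From $d_j\le\dist(y_j,\cA)+|P_Ue_j|$ we get $\sum_j(d_j-2\tau)_+^2\le Crn/\alpha$. Since $\cA\subset U$,
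\[
p\,\ell(\cA)\le\|(I-P_U)M\|_F^2+2\sum_j(d_j-2\tau)_+^2+2\sum_j\min(d_j,2\tau)^2 .
\]
The last sum equals $\int_0^{2\tau}2s\,\#\{j:d_j>s\}\,ds$. Bound the count by $p$ for $s\le s_0$, and by Lemma~\ref{lem:fold} for $s>s_0$. It remains to use $n\ln^2(e+p/n)\le C(n+\sqrt{np})$.
\end{proof}

In the next two subsections we fix $b$, write $U=U_b$ and $J=J_b$, and condition on the folds and on the variables outside $J$. The $y_j$, $j\in J$, are then independent with laws $N(w_j,\sigma_j^2I_U)$. A union bound over the $2r$ values of $b$ covers the choice $\hat b$.

\subsection{Proof of Theorem~\ref{thm:few}}\label{app:few}

Here constants may depend on $\Km$ and $d$. Call a frame \emph{valid} for $\cA$ if $W$ contains $\cA$ and all the $w_j$.

\begin{lemma}\label{lem:chain}
With the supremum taken over all arrangements $\cA\subset U$ and all frames valid for them,
\[
\E\sup\Big|\sum_{j\in J}\big(\re F_\cA(Z_j)-F_\cA(w_j)\big)\Big|\le C_0\sqrt p .
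\]
\end{lemma}

\begin{proof}
Identify $U$ with $\R^{8r}$ and put $\epsilon_j=y_j-w_j$. Expanding the product writes $F_\cA(z)$ as a signed sum of $2^K$ terms $\exp(-z^\top Az)$ with $0\preceq A\preceq I/16$. In a valid frame $\im Z_j=(O_2+O_3)\epsilon_j$, and $\|O_2+O_3\|=\sqrt2$. So the real part of each term has the form $\phi(B_1y_j,B_2\epsilon_j)$, where
\[
\phi(u,v)=e^{|v|^2-|u|^2}\cos(2\langle u,v\rangle)
\]
and $B_1,B_2$ are $8r\times8r$ matrices with $\|B_2\|^2\le1/8$.

Put $\Lambda_j=C(1+|\epsilon_j|)^2e^{|\epsilon_j|^2/8}$. Since $\sigma_j\le1$, we have $\E\Lambda_j^2\le C$. Each term is at most $\Lambda_j$ in absolute value, so \eqref{unbiased} shows that the summands in the statement are centered. Moreover,
\[
(1+|u|^2)\,|\nabla\phi(u,v)|\le C(1+|v|)e^{|v|^2}.
\]
With $\arctan$ applied to each coordinate, it follows that
\[
|\phi(B_1y_j,B_2\epsilon_j)-\phi(B_1'y_j,B_2'\epsilon_j)|\le\Lambda_j\big(|\arctan B_1y_j-\arctan B_1'y_j|+\|B_2-B_2'\|\big).
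\]

The functions $y\mapsto\arctan\langle v,y\rangle$ form a bounded VC-subgraph class. For every probability measure, its covering number in $L^2$ at radius $\eta\le1$ is therefore at most $(C/\eta)^C$ \cite[Theorem 2.6.7]{vw}. Apply this to the measure with weights proportional to $\Lambda_j^2$ at the points $y_j$, and take an $\eta$-net for $B_2$. The set of vectors $(\phi(B_1y_j,B_2\epsilon_j))_{j\in J}$ is then covered by $(C/\eta)^C$ Euclidean balls of radius $\eta(\sum_j\Lambda_j^2)^{1/2}$. Symmetrization and Dudley's entropy bound show that the expectation in the statement is at most $C\,\E(\sum_j\Lambda_j^2)^{1/2}\le C_0\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Take $C_1=4rC_0$. With probability at least $1-\alpha/2$, the supremum in Lemma~\ref{lem:chain} is at most $C_1\sqrt p/\alpha$ for every $b$. We work on this event and on the event of Proposition~\ref{prop:red}.

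For a true arrangement $\cA_0$, every frame in \eqref{crit1} is valid and $F_{\cA_0}(w_j)=0$ for all $j$. Hence $\cA_0$ is accepted, which proves (a).

Let $\cA$ be accepted and have at most $K$ subspaces. Together with the $w_j$ it spans at most $2r$ dimensions, so it has a valid frame. In this frame $\sum_{j\in J}F_\cA(w_j)\le2C_1\sqrt p/\alpha$. Since $F_\cA(w_j)\ge c\min(d_j,1)^{2K}$,
\[
\sum_{j\in J}\min(d_j,1)^{2K}\le C\sqrt p/\alpha .
\]
Use H\"older's inequality for the terms with $d_j\le1$, and count the others. This gives
\[
\frac1p\sum_{j\in J}\min(d_j,2\tau)^2\le\frac C\alpha\big(p^{-1/(2K)}+\tau^2p^{-1/2}\big)\le\frac C\alpha\,p^{-1/(2K)},
\]
because $\tau^2\le C\ln(e+p)$ and $K\ge2$. Proposition~\ref{prop:red} with $s_0=0$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

Write $K=\Km$. Since $L\le\sqrt{\ln p}$, we have $e^L=p^{o(1)}$. For large $p$,
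\begin{equation}\label{sizes}
\delta\le R/4,\qquad \max(r,\ \ln p,\ 2N+1)\le e^L,\qquad K(R\sqrt d/\delta)^d\le K(\ln p)^{2d}\le e^{2L}.
\end{equation}
The family $\cV$ has at most $2K^2$ members, each of dimension at most $2d$. Hence every $\Pi_t$ with $t\le2N$ has rank at most
\[
H=2K^2(2N+1)^{2d}\le2e^{2L}.
\]
If $\dim S=k$, then $\omega_S\ge(2\delta/\sqrt k)^k$. So, for every $w$,
\begin{equation}\label{mass}
\sum_S\frac1{\omega_S}\int_Se^{-|w-a|^2/R^2}da\le K(R\sqrt d/\delta)^d\le e^{2L}.
\end{equation}

\begin{lemma}\label{lem:cheb}
Put $\eta=4e^{-10L}$. The polynomial $g$ is nonnegative, and
\[
g(s)\ge1\ \text{ for }s\le\delta^2,\qquad g(s)\le\eta\ \text{ for }4\delta^2\le s\le R^2,\qquad g(s)\le\eta\, e^{s/128}\ \text{ for }s\ge R^2 .
\]
Moreover, $\sum_t|c_t|s^t\le36^Ne^{s/256}$ for $s\ge0$.
\end{lemma}

\begin{proof}
The first inequality holds because $T_N$ increases on $[1,\infty)$. Since $T_N(1+x)\ge\frac12(1+\sqrt{2x})^N$, the denominator of $g$ is at least $\frac14e^{2N\delta/R}=1/\eta$. For $4\delta^2\le s\le R^2$ the numerator is at most $1$. For $s\ge R^2$ the argument of $T_N$ is at most $s/R^2$ in absolute value, so the numerator is at most $(2s/R^2)^{2N}\le e^{2Ns/R^2}=e^{s/128}$. Finally, the absolute values of the coefficients of $T_N$ add up to at most $3^N$. Therefore $\sum_t|c_t|s^t\le9^N(2+s/R^2)^{2N}\le36^Ne^{Ns/R^2}$.
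\end{proof}

In the next two lemmas $y\sim N(w,s^2I_U)$, with $w\in\cA\cup\cB$ and $s\le1$.

\begin{lemma}\label{lem:var}
For $a\in\cB$ and $v=w-a$, we have $\E|G(Z-a)|^2\le He^{8N}e^{|v|^2/64}$.
\end{lemma}

\begin{proof}
The vector $\zeta=Z-w$ has independent circular complex Gaussian coordinates of variance $\kappa\le4$. For a symmetric tensor $A$ of order $l$, orthogonality of monomials gives $\E|\langle A,\zeta^{\otimes l}\rangle|^2=l!\,\kappa^l\|A\|_F^2$. By the binomial formula and the triangle inequality, a symmetric tensor $A$ of order $m$ therefore satisfies
\[
\big\|\langle A,(v+\zeta)^{\otimes m}\rangle\big\|_{L^2}\le\|A\|_F\sum_{l=0}^m\binom ml|v|^{m-l}\sqrt{l!\,\kappa^l}\le\|A\|_F\,(|v|+2\sqrt m)^m .
\]
Apply this to the symmetrization of $\Pi_t$. It has order $2t\le4N$ and Frobenius norm at most $\sqrt H$, whatever the dimension of $W$. With Lemma~\ref{lem:cheb},
\[
\|G(Z-a)\|_{L^2}\le\sqrt H\sum_t|c_t|\big(|v|+4\sqrt N\big)^{2t}\le\sqrt H\,36^N\exp\Big(\frac{|v|^2}{128}+\frac N8\Big).
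\]
Squaring gives the claim.
\end{proof}

\begin{lemma}\label{lem:means}
For large $p$, if $w\in\cA$, then $\E\Psi(y)\le12e^{-8L}$. If $w\in\cB$, then
\[
\E\Psi(y)\ge\tfrac12\,\mathbf 1\{\dist(w,\cA)\ge3\delta\}-e^{-8L}.
\]
\end{lemma}

\begin{proof}
Let $a\in\cB$, so that $v=w-a\in\cC$, and put $\pi(v)=\E\chi(Y-a)$. Recall that $Y-w\sim N(0,2s^2I_W)$.

If $|v|\le\delta$, then $\chi(Y-a)=0$ forces $|P_V(Y-w)|>4\sqrt N$ for some $V\in\cV$. This has probability at most $2K^22^de^{-2N}\le1/2$. If $|v|\ge R$, then $\chi(Y-a)=1$ forces $\langle Y-w,v/|v|\rangle\le-|v|/2$, because $v$ lies in some $V\in\cV$. Thus
\begin{equation}\label{loc}
\pi(v)\ge\tfrac12\ \text{ for }|v|\le\delta,\qquad \pi(v)\le e^{-|v|^2/16}\ \text{ for }|v|\ge R .
\end{equation}

First omit the truncation $[\,\cdot\,]$ in \eqref{Psi}. By the independence of $Y$ and $Z$ and by \eqref{unbiased}, the integrand then has mean $\pi(v)g(|v|^2)\ge0$.

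If $w\in\cA$, then $|v|\ge2\delta$ on the domain of integration. By Lemma~\ref{lem:cheb} and \eqref{loc}, the mean is at most $\eta e^{1-|v|^2/R^2}$. By \eqref{mass}, the total is at most $e\eta e^{2L}\le11e^{-8L}$.

If $w$ lies in a subspace $S$ of the list $\cB$ and $\dist(w,\cA)\ge3\delta$, then the domain contains the ball of radius $\delta$ around $w$ in $S$. This ball contributes at least $1/2$.

The truncation changes the mean of the integrand by at most $p^{-1/4}\pi(v)\,\E|G(Z-a)|^2$. By \eqref{loc}, $\pi(v)\le e^{16N-|v|^2/16}$ for all $v\in\cC$. By Lemma~\ref{lem:var}, the change is at most $p^{-1/4}He^{24N}e^{-|v|^2/R^2}$. Now $e^{24N}\le p^{0.12}$, so \eqref{mass} bounds the total change by $2e^{4L}p^{-0.13}\le e^{-8L}$.
\end{proof}

\begin{lemma}\label{lem:unif}
For large $p$, with the supremum taken over all $\cA$, $\cB$ and frames with $W\supset\cA\cup\cB$,
\[
\E\sup\Big|\sum_{j\in J}\big(\Psi(y_j)-\E\Psi(y_j)\big)\Big|\le p^{4/5}.
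\]
\end{lemma}

\begin{proof}
Substitute $a=P_SY-u$ in \eqref{Psi}. Since $S\in\cV$, the integrand vanishes unless $|u|\le R/2$. So $\Psi$ is an integral of functions $h_{S,u}(y)$ against a measure of total mass at most $K(R/\delta)^d\le e^{2L}$.

For fixed $(S,u)$, the vectors $a$, $Y-a$ and $Z-a$ are affine in $y$. The range of $\Pi_t$ has a basis of at most $H$ tensors $v^{\otimes t}$. Hence $h_{S,u}$ belongs to the class $\mathcal H$ of functions
\[
y\mapsto\prod_{l\le3K^2}\mathbf 1\{q_l(y)\ge0\}\cdot\Big[\re\sum_{t\le2N}\ \sum_{i,i'\le H}c_{tii'}\,\lambda_{ti}(y)^t\lambda_{ti'}(y)^t\Big],
\]
where the $q_l$ are real quadratic polynomials, the $\lambda_{ti}$ are complex affine forms, and the $c_{tii'}$ are real. This class has $v_0\le Ce^{5L}$ real parameters. The expressions above are polynomials of degree at most $4N+1$ in them.

Given the data, the values $h(y_j)$ are determined to within $1/p$ by the signs of at most $p^3$ such polynomials. These are the $q_l(y_j)$, and the differences between the truncated expression's argument and the multiples of $1/p$ in $[-2p^{1/4},2p^{1/4}]$. By \eqref{warren}, $\mathcal H$ has a $1/p$-net of size at most $p^{4v_0}$ in the maximum norm on the data.

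Since $|h|\le p^{1/4}$, symmetrization and the maximal inequality for a finite class bound the expectation in the statement by $Ce^{2L}\big(1+p^{3/4}\sqrt{v_0\ln p}\big)=p^{3/4+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The supremum in Lemma~\ref{lem:unif} is at most $pe^{-8L}$ for every $b$, except with probability $2re^{8L}p^{-1/5}\le\alpha/2$. We work on this event and on the event of Proposition~\ref{prop:red}.

A true arrangement contains every $w_j$. By the first part of Lemma~\ref{lem:means}, it satisfies \eqref{crit2} and is accepted.

If $\cA$ is accepted, take a true arrangement as $\cB$. The second part of Lemma~\ref{lem:means} gives $\#\{j\in J:d_j\ge3\delta\}\le30\,pe^{-8L}$. By Proposition~\ref{prop:red} with $s_0=3\delta$,
\[
\ell(\cA)\le18\delta^2+Cr^2e^{-8L}\ln p+Cr^3p^{-\varepsilon/2}\ln p .
\]
By \eqref{sizes}, the last two terms are at most $C/\ln p$ for $p\ge p_0(\varepsilon)$. The first is at most $CL^2/\ln p$.
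\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We match moments, as in \cite{hk,wy,rv}. For a probability measure $\mu$, let $f_\mu$ be the density of $\mu*N(0,I)$. Suppose that $\mu$ and $\nu$ are supported in the ball of radius $\varrho$, have the same moments up to order $t$, and that $\nu$ is centered. Then
\begin{equation}\label{moments}
\KL(f_\mu\|f_\nu)\le\int\frac{(f_\mu-f_\nu)^2}{f_\nu}\le4e^{\varrho^2/2}\sum_{l>t}\frac{\varrho^{2l}}{l!}.
\end{equation}
Indeed, let $\varphi$ be the standard normal density. Jensen's inequality gives $f_\nu\ge e^{-\varrho^2/2}\varphi$, and $\int(f_\mu-f_\nu)^2/\varphi=\sum_l\|\int x^{\otimes l}d(\mu-\nu)\|_F^2/l!$.

\begin{lemma}\label{lem:fano}
Let $\mu_\theta$ be a random probability measure with at most $p/64$ atoms, all lying on $K$ lines. Suppose that $\KL(f_{\mu_\theta}\|f)\le\kappa$ for a fixed density $f$, and that every fixed $\cA$ of type $1^K$ satisfies
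\[
\PP\big(\mu_\theta\{\dist(\cdot,\cA)<h\}\ge\tfrac12\big)\le\beta .
\]
If $\ln(1/\beta)\ge4(p\kappa+1)$, then part (a) of Theorem~\ref{thm:lower} holds with $\rho=h^2/4$.
\end{lemma}

\begin{proof}
Given $\theta$, draw the $m_j$ independently from $\mu_\theta$. The law of $(\theta,X)$ has divergence at most $p\kappa$ from the law under which $X\sim f^{\otimes p}$ is independent of $\theta$. By Fano's inequality, the event $\mu_\theta\{\dist(\cdot,\hat\cA)<h\}\ge\frac12$ has probability at most $(p\kappa+\ln2)/\ln(1/\beta)\le\frac14$.

The total variation distance between $\mu_\theta$ and the empirical law of the $m_j$ has mean at most $\frac1{16}$. So it exceeds $\frac14$ with probability at most $\frac14$. Outside these two events $\ell(\hat\cA)\ge h^2/4$. This has probability at least $\frac12$ for the random $M$, and hence for some fixed $M$.
\end{proof}

For part (b) it suffices to construct two random models whose data laws are within $\frac14$ in total variation. The first must satisfy the hypothesis, and the second must satisfy the alternative with probability at least $\frac34$. In case (i) constants may depend on $K$, and it is enough to treat the largest term of $\rho_K$.

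\medskip\noindent\textbf{Case (i), the term $p^{-1/(2K)}$.}
Let $\nu$ be uniform on a circle of radius $\varrho$ centered at the origin, with $\varrho^2=cp^{-1/(2K)}$. Let $\mu_\theta$ be uniform on the vertices of an inscribed regular $2K$-gon, rotated by a uniform angle $\theta$. It lies on $K$ lines and shares the moments of $\nu$ up to order $2K-1$. By \eqref{moments}, $p\kappa\le\frac1{32}$ for small $c$.

The average of $\mu_\theta$ is $\nu$, and the $h$-neighbourhood of a line through the origin has $\nu$-measure at most $h/\varrho$. By Markov's inequality we may take $\beta=2Kh/\varrho$. Lemma~\ref{lem:fano} with $h=e^{-9}\varrho/K$ proves (a).

For (b), draw the columns from a regular $2K$-gon or from a regular $(2K+2)$-gon on this circle. By Pinsker's inequality, both data laws are within $\frac18$ of $f_\nu^{\otimes p}$. Given any $K$ lines, some antipodal pair of vertices of the second polygon is at distance at least $\varrho/(K+1)$ from all of them. For large $p$, with probability at least $\frac34$, every such pair receives at least $p/(2K+2)$ columns. Then $\Delta(1^K)\ge c\varrho^2$.

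\medskip\noindent\textbf{Case (i), the terms $n/p$ and $\sqrt{n/p}$.}
Let $\theta$ be uniform on the unit sphere, and let $\mu_\theta$ be uniform on $\{\pm\varrho\theta\}$, with $\varrho^2=\frac12(n/p+\sqrt{n/p})$. For $f=\varphi$ we may take $\kappa=\ln\cosh\varrho^2\le\min(\varrho^2,\varrho^4)\le n/p$. The measure of a spherical cap gives $\beta\le K(h/\varrho)^{n-1}$. Lemma~\ref{lem:fano} with $h=e^{-12}\varrho/K$ proves (a).

For (b), let the first $K$ columns of $M$ be orthogonal vectors of very large norm, spanning a space $V$. Under the hypothesis the other columns are zero.

If $n\le p$, let the other columns under the alternative be $\pm\varrho\theta$, with independent signs, $\theta$ uniform on the unit sphere of $V^\perp$, and $\varrho^4=cn/p$. The likelihood ratio has second moment
\[
\E\cosh(\varrho^2\langle\theta,\theta'\rangle)^{p-K}\le\E e^{p\varrho^4\langle\theta,\theta'\rangle^2/2}\le\Big(1-\frac{p\varrho^4}{n-K}\Big)^{-1/2},
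\]
where $\theta'$ is an independent copy of $\theta$. For small $c$ the total variation distance is at most $\frac14$. The $(K+1)$-st squared singular value of $M$ is $(p-K)\varrho^2$. By the Eckart--Young theorem, $\Delta(1^K)\ge\varrho^2/2$.

If $n>p$, let the alternative have one more cluster, consisting of the single column $m_{K+1}\sim N(0,\frac12I)$ with $\sigma_{K+1}^2=\frac12$. The two data laws coincide. The distance from $m_{K+1}$ to $V$ is of order $\sqrt n$ with high probability, and the same singular value argument gives $\Delta(1^K)\ge cn/p$.

\medskip\noindent\textbf{Case (ii).}
Put $t=\lceil2\ln p\rceil$ and $\varrho^2=t/e^3$. Let $D$ be the largest integer with $K_0=\binom{D+t}{D}\le K$. Since $t+1\le K<2^t$,
\[
1\le D\le\min(t,\log_2K),\qquad D\ge\Big\lfloor\frac{\ln K}{\ln(t+1)}\Big\rfloor,\qquad K_0^{1/D}\le\frac{2et}D .
\]
Let $A\ge4$ be an absolute integer constant. By a volume argument, the ball of radius $\varrho/2$ in $\R^D$ contains $AK_0$ points at mutual distances at least
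\[
4h:=\frac\varrho2\,(AK_0)^{-1/D}\ge\frac{cD}{\sqrt t}.
\]
Translate them so that the uniform measure $\nu$ on them is centered. They now lie in the ball of radius $\varrho$.

The probability measures on these points that share the moments of $\nu$ up to order $t$ form a polytope defined by $K_0$ linear equations. Its vertices have at most $K_0$ atoms. So $\nu$ is the average of a random vertex $\mu_\theta$. By \eqref{moments}, $\KL(f_{\mu_\theta}\|f_\nu)\le8e^{-t}\le8p^{-2}$.

Replace $\nu$ and $\mu_\theta$ by the averages of $\lfloor K/K_0\rfloor$ distant translates, the same for both. By convexity the bound on the divergence is preserved. Now $\mu_\theta$ has at most $K$ atoms, and $\nu$ is uniform on between $AK/2$ and $AK$ points at mutual distances at least $4h$. Map each point $a$ to $(\lambda,a,0)\in\R^n$, which does not change the divergence. For $\lambda$ large enough, a line through the origin passes within $h$ of at most one of these points. Hence every $\cA$ of type $1^K$ satisfies
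\[
\nu\{\dist(\cdot,\cA)<h\}\le2/A .
\]

For (a), take $A=\lceil4e^8\rceil$. By Markov's inequality, Lemma~\ref{lem:fano} applies with $\beta=4/A$.

For (b), take $A=4$ and draw the columns from one fixed $\mu_\theta$ or from $\nu$. The two data laws are within $o(1)$ in total variation. Under $\nu$ the columns lie on at most $4K$ lines, and with probability at least $\frac34$ their empirical law is within $\frac14$ of $\nu$. Then $\Delta(1^K)\ge h^2/4$.

In both parts $h^2\ge cD^2/t\ge c\ln^2K/(\ln p\,(\ln\ln p)^2)$. This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{bryant} P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. \emph{Biometrika}, 65, 1978.

\bibitem{cn} S. Chakraborty and X. Nguyen. Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236, 2026.

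\bibitem{dk} I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In \emph{FOCS}, 2020.

\bibitem{dwyz} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51, 2023.

\bibitem{gn} \'E. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem{gmss} A. Gonz\'alez-Sanz, G. Mordant, \'A. Samperio and B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976, 2025.

\bibitem{hk} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2018.

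\bibitem{fission} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. \emph{Journal of the American Statistical Association}, 120, 2025.

\bibitem{lwb} H. Liu, P. Wang and L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766, 2026.

\bibitem{qiao} M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer. A Fourier approach to mixture learning. In \emph{NeurIPS}, 2022.

\bibitem{rv} O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. In \emph{FOCS}, 2017.

\bibitem{pesel} P. Sobczyk, M. Bogdan and J. Josse. Bayesian dimensionality reduction with PCA using penalized semi-integrated likelihood. \emph{Journal of Computational and Graphical Statistics}, 26, 2017.

\bibitem{varclust} P. Sobczyk, S. Wilczy\'nski, M. Bogdan, P. Graczyk, J. Josse, F. Panloup, V. Seegers and M. Staniak. VARCLUST: clustering variables using dimensionality reduction. arXiv:2011.06501, 2020.

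\bibitem{sec} M. Soltanolkotabi, E. Elhamifar and E. J. Cand\`es. Robust subspace clustering. \emph{Annals of Statistics}, 42, 2014.

\bibitem{stef} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics, Theory and Methods}, 18, 1989.

\bibitem{mppca} M. E. Tipping and C. M. Bishop. Mixtures of probabilistic principal component analyzers. \emph{Neural Computation}, 11, 1999.

\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{gpca} R. Vidal, Y. Ma and S. Sastry. Generalized principal component analysis (GPCA). \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 27, 2005.

\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 1968.

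\bibitem{unseen} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019.

\bibitem{wy} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 2020.

\end{thebibliography}
\end{document}
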